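# On the Smoothness of Value Functions in One Dimension When Volatility Can Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strulovici and Szydlowski showed that the value function of a discounted, time-homogeneous control problem for a one-dimensional diffusion is twice continuously differentiable when the action set is compact, the primitives satisfy Lipschitz and growth conditions, and volatility is bounded away from zero. We drop the last condition and locate the singularities that appear. Call a state a rest point if holding the state there is optimal. Away from rest points, the value function has a locally Lipschitz derivative, except at isolated convex kinks where every action is noiseless. Away from rest points and kinks, it is twice continuously differentiable wherever no noiseless action is optimal. If drift and payoff are continuously differentiable in the state, one-sided second derivatives exist and solve the Bellman equation at every interior state other than a rest point or a kink. They agree except at countably many points of no return. At rest points where some action is noisy, and for smoother primitives, we give sufficient conditions for smooth pasting and for Hölder continuity of the derivative, with thresholds that cannot be improved.

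**Keywords:** Optimal Control, Degenerate Diffusion, Smooth Pasting, Super Contact, HJB Equation.

## 1 Introduction

Decision makers can often switch off the uncertainty that they face. An investor can hold only the safe asset, an experimenter can pull an uninformative arm, and a principal can stop exposing an agent to output risk. The thresholds at which such choices are made are usually computed by matching derivatives of the value function. The modeler must then decide how many derivatives to match: one, as in the smooth pasting condition discussed by Dixit (1993), or two, as in the super contact condition of Dumas (1991).

When noise cannot be switched off, the question is settled. Strulovici and Szydlowski (2012, Theorem 1; published in 2015) prove that the value function of a one-dimensional problem is $C^2$ if actions lie in a compact set, the primitives satisfy Lipschitz and growth conditions, and the volatility of every action is bounded away from zero. Without the last condition their conclusion is false, and the general results that we know of give less under stronger hypotheses on the data.¹

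This paper keeps their other assumptions and places no lower bound on volatility. The first theorem concerns all interior states other than *rest points*, at which it is optimal to hold the state still. Around such a state the value function has a Lipschitz derivative, unless the state is an isolated convex kink at which every action is noiseless. If in addition no noiseless action is optimal, the value function is $C^2$. This contains the interior smoothness statement of Strulovici and Szydlowski. It requires neither concavity nor a discount rate that dominates the Lipschitz constants.

The second theorem describes the second derivative away from rest points and kinks, when drift and payoff are $C^1$ in the state. One-sided second derivatives exist at every such state, and both solve the Hamilton–Jacobi–Bellman (HJB) equation. They can differ only at countably many *points of no return*: once the optimally controlled state has passed such a point in a given direction, it never comes back. This gives a precise form, for compact action sets, to the familiar idea that super contact goes with reversible decisions.²

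The third theorem covers rest points at which some action is noisy. For sufficiently smooth primitives, it gives conditions for smooth pasting and for each Hölder exponent of the derivative. These conditions compare the discount rate with the slopes of drift and volatility, but only at the state in question and only for actions that optimally freeze it.

The reason for smoothness differs from the nondegenerate case, where the HJB equation can be solved for the second derivative. Suppose that the optimal action has little noise and moves the state to the right. An envelope argument shows that the second derivative obeys a differential equation that is strongly unstable toward the left. An abnormal value at one state would force a much larger one nearby, and eventually contradict the continuity of the value function or of its slope. Near a rest point the drift may vanish too, and discounting must take its place.³

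Section 2 sets up the problem. Sections 3, 4 and 5 present the three theorems. Section 6 shows that their conclusions are sharp, and Section 7 concludes. Two proofs are deferred to the Appendix.

> ¹ For degenerate problems in any dimension, Krylov (1980, Chapter 4) and Lions (1983) bound second derivatives in directions in which some action is noisy. They impose second-order conditions on the data and, with an infinite horizon, a large discount rate. Zhou (2011) obtains interior estimates under other global structure conditions. Federico, Ferrari and Rosestolato (2025) prove differentiability along noisy directions for value functions already known to be semiconvex. Keller and Rady (1999) and Ocone and Weerasinghe (2008) analyze particular one-dimensional models with noiseless actions. For the deterministic case, see Skiba (1978) and Jensen and Souganidis (1987).
>
> ² In singular control, super contact has been proved under convexity or concavity assumptions; see Ma (1992) and, recently, Chen and Qian (2026). Its failure in nonconvex models, and the link with repelling boundaries, appear in De Angelis, Ferrari and Moriarty (2015). Jonsson (2023) gives a one-dimensional example of failure.
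>
> ³ The supporting tools are classical: vanishing viscosity, Bernstein's method with a weight, and doubling of variables in the style of Ishii and Lions (1990). The set of rest points is analogous to the Aubry set of Fathi and Siconolfi (2005).

## 2 Control Problem

Let $B$ be a Brownian motion on its canonical space, with the augmented filtration. The state lives in a closed interval $\mathcal X$ with nonempty interior $\mathcal X^\circ$. A control is a progressively measurable process $A$ with values in an action set $\mathcal K$. The state follows
$$dX_t=\mu(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dB_t,\qquad X_0=x,$$
until the first time $\kappa$ at which it leaves $\mathcal X^\circ$. Given $r>0$ and terminal payoffs $g$ at the finite endpoints, let
$$v(x,A)=E\Big[\int_0^\kappa e^{-rt}f(X_t,A_t)\,dt+e^{-r\kappa}g(X_\kappa)\Big],\qquad v(x)=\sup_A v(x,A).$$

**ASSUMPTION 1** *$\mathcal K$ is a nonempty compact metric space.*

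**ASSUMPTION 2** *The functions $\mu,\sigma,f$ are continuous in $a$ and Lipschitz in $x$, with a constant $L$ independent of $a$.*

**ASSUMPTION 3** *$|\mu(x,a)|\le K_1+K_2|x|$ for some constants $K_1$ and $K_2<r$.*

These assumptions are maintained throughout. They are those of Strulovici and Szydlowski (2012) without the lower bound on $|\sigma|$. Assumption 3 is automatic if $\mathcal X$ is bounded.

Write $\nu=\sigma^2/2$ and
$$\mathcal L^a\phi(x)=\nu(x,a)\phi''(x)+\mu(x,a)\phi'(x)+f(x,a)-r\phi(x).$$
The HJB equation is
$$\max_{a\in\mathcal K}\mathcal L^av(x)=0.\tag{1}$$

An action is *noiseless* at $x$ if $\sigma(x,a)=0$, and *noisy* otherwise. Let $Z(x)$ be the set of noiseless actions, and let
$$H(x,p)=\max_{a\in Z(x)}\{\mu(x,a)p+f(x,a)\}-rv(x),$$
with $H=-\infty$ if $Z(x)$ is empty. The set of *rest points* is
$$\mathcal S=\{x\in\mathcal X^\circ: H(x,p)\ge0\text{ for all }p\in\mathbb R\}.$$
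By separation of convex sets in the plane, $x\in\mathcal S$ if and only if some mixture of noiseless actions has mean drift zero and mean payoff at least $rv(x)$. In particular, $x$ can be a rest point only if there are $a,a'\in Z(x)$ with $\mu(x,a)\le0\le\mu(x,a')$. This can be checked from the primitives.

We also use the set of optimal *freezing* actions,
$$F(x)=\{a:\ \sigma(x,a)=\mu(x,a)=0,\ f(x,a)=rv(x)\},$$
which is empty outside $\mathcal S$. An action with $\sigma(x,a)=\mu(x,a)=0$ can be played forever, so it always satisfies $f(x,a)\le rv(x)$.

## 3 Smoothness Away from Rest Points

Let $\mathcal R$ be the set of states in $\mathcal X^\circ\setminus\mathcal S$ at which $v$ is differentiable, and let $\mathcal D$ be the set of those at which it is not. For $x\in\mathcal R$, the optimal noiseless actions are
$$N(x)=\{a\in Z(x):\ \mu(x,a)v'(x)+f(x,a)=rv(x)\}.$$
Subscripts $-$ and $+$ denote left and right derivatives.

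**THEOREM 1** *Under Assumptions 1–3:*

*i) $v$ has linear growth and is continuous on $\mathcal X^\circ$, and $\mathcal X^\circ\setminus\mathcal S$ is open.*

*ii) $\mathcal D$ has no accumulation point in $\mathcal X^\circ\setminus\mathcal S$. At each $x\in\mathcal D$, every action is noiseless and $v$ has finite one-sided derivatives $v'_-(x)<v'_+(x)$.*

*iii) On the open set $\mathcal R$, $v'$ is locally Lipschitz and (1) holds almost everywhere. For $x\in\mathcal R$, the actions in $N(x)$ have nonzero drifts, all of the same sign.*

*iv) If $x\in\mathcal R$ and $N(x)$ is empty, then near $x$ the function $v$ is $C^2$, has a Lipschitz second derivative, and solves (1).*

If every action is noisy at every interior state, then $\mathcal S$ and $\mathcal D$ are empty and Part iv) applies everywhere.

The proof adds a small amount of noise and bounds the first two derivatives independently of that amount.

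### 3.1 Adding Noise

Fix $[x_1,x_2]\subset\mathcal X^\circ$ and $\eta>0$. We use the following existence result: under Assumptions 1 and 2, if $|\sigma|$ is bounded below by a positive constant, the HJB equation on a compact interval has a $C^2$ solution with any prescribed endpoint values (Strulovici and Szydlowski, 2012, Theorem 1; see also Krylov, 1980, Section 1.4). Applied to the volatility $\sqrt{\sigma^2+2\eta}$, it gives a $C^2$ function $w_\eta$ with
$$\eta w_\eta''+\max_a\mathcal L^aw_\eta=0,\qquad w_\eta(x_i)=v(x_i),\quad i=1,2.\tag{2}$$

**LEMMA 1** *The function $v$ has linear growth, is continuous on $\mathcal X^\circ$, and satisfies (1) at every interior point where it has a second-order Taylor expansion. As $\eta\to0$, $w_\eta\to v$ uniformly on $[x_1,x_2]$.*

The proof is in Appendix A. By continuity of $v$ and compactness of $\mathcal K$, the function $H(\cdot,p)$ is upper semicontinuous and $F$ has a closed graph. This proves Part i) of Theorem 1.

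From now on we translate the state under study to $0$ and take $x_1<0<x_2$. We write
$$w=w_\eta,\quad u=w',\quad q=w'',\quad \nu_\eta=\nu+\eta,\quad \rho_\eta(y,a)=\mu(y,a)u(y)+f(y,a)-rw(y).$$
Equation (2) says that
$$\nu_\eta(y,a)q(y)+\rho_\eta(y,a)\le0\tag{3}$$
for all $a$, with equality for some actions, which we call *active* at $y$. Thus $q=\min_a(-\rho_\eta/\nu_\eta)$ is locally Lipschitz for each $\eta$.

A bound holds *locally* if it holds on a fixed neighborhood of $0$ for all small $\eta$. Constants $c,C>0$ never depend on $\eta$. We often use the reflection $x\mapsto-x$, which preserves the assumptions and reverses the drifts.

**LEMMA 2 (ENVELOPE INEQUALITY)** *Let $a$ be active at $y$. Let $\psi\le q$ near $y$, with $\psi(y)=q(y)$ and $\psi$ differentiable at $y$. Then, at $(y,a)$,*
$$|\nu_\eta\psi'+\mu q|\le L|\sigma q|+(L+r)|u|+L.\tag{4}$$
*If $\mu(\cdot,a)$ and $f(\cdot,a)$ are differentiable at $y$, then*
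$$|\nu_\eta\psi'+\mu q+(\mu_x-r)u+f_x|\le L|\sigma q|.\tag{5}$$

*Proof.* By (3), $G(z)=\nu_\eta(z,a)\psi(z)+\rho_\eta(z,a)$ has a local maximum at $y$. Let $G_0$ be the same expression with $\nu,\mu,f$ frozen at $(y,a)$. Then $G_0'(y)=\nu_\eta\psi'+\mu q-ru$. Approaching $y$ from both sides gives
$$|G_0'(y)|\le\limsup_{z\to y}\frac{|G(z)-G_0(z)|}{|z-y|}\le L|\sigma q|+L|u|+L.$$
This proves (4). For (5), freeze only $\nu$. ∎

The next lemma expresses the instability described in the Introduction.

**LEMMA 3** *Let $k,h>0$, and let $\phi$ be Lipschitz on $[x-h,x]$ with $\phi(x)>0$. If $\phi'\le-k$ almost everywhere on $\{0<\phi<kh\}$, then $\phi(y)\ge k(x-y)$ on $[x-h,x]$. In particular, $\int_{x-h}^x\phi\ge kh^2/2$.*

*Proof.* Suppose that $\chi(y)=\phi(y)-k(x-y)$ is negative at $y_0$, and let $y_1\in(y_0,x)$ be its next zero. Then $0<\phi(y_1)<kh$, so $\chi$ is nonincreasing near $y_1$. This contradicts $\chi<0$ on $[y_0,y_1)$. ∎

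### 3.2 Uniform Bounds

**LEMMA 4** *If $0\notin\mathcal S$, or if some action is noisy at $0$, then $u$ is locally bounded. In the second case, $q$ is also locally bounded above.*

*Proof.* The last claim follows from the first and from (3) for the noisy action. By reflection, it suffices to bound $u$ from below.

Suppose first that some action has $\sigma(0,a)\ne0$ or $\mu(0,a)<0$. Inequality (3) for that action provides $d,P,C>0$ such that $q(y)\le C|u(y)|$ whenever $|y|\le2d$ and $u(y)\le-P$. If $|x|\le d$ and $u(x)<-Pe^{Cd}$, Grönwall's inequality gives $u\le e^{-Cd}u(x)$ on $[x,x+d]$. Hence $de^{-Cd}|u(x)|\le w(x)-w(x+d)$, and the right side is bounded.

Otherwise, all actions have $\sigma(0,a)=0$ and $\mu(0,a)\ge0$. Then $0\notin\mathcal S$ by hypothesis, so $H(0,p_0)\le-3c$ for some $p_0$ and $c>0$. Put $C_0=2L^2+1$, and note that $C_0\ge2L$. For $h$ small, $|y|\le2h$ and $\eta\le h^2$, every action satisfies
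$$\nu_\eta\le C_0h^2,\qquad \mu\ge-2Lh,\qquad \mu p_0+f-rw\le-2c.$$
Let $k=c/(C_0h^2)$. Wherever $0<p_0-u<kh$, we have $\rho_\eta\le-2c+2Lkh^2\le-c$ for all actions, and therefore $q\ge k$. If $u(x)<p_0$ for some $|x|\le h$, Lemma 3 applied to $p_0-u$ gives
$$p_0h-\big(w(x)-w(x-h)\big)\ge \frac{c}{2C_0}.$$
By Lemma 1, the left side tends to $0$ with $h$, uniformly in $|x|\le h$ and $\eta\le h^2$. So $u\ge p_0$ locally. ∎

For $0<d\le1$, we use the weight $\Phi(y)=(d^2-y^2)^{-2}$ on $(-d,d)$. It satisfies
$$\Phi\ge1,\qquad|\Phi'|\le4\Phi^{3/2},\qquad|\Phi''|\le28\Phi^2.\tag{6}$$

**LEMMA 5** *If $u$ is locally bounded and $F(0)$ is empty, then $q$ is locally bounded below.*

*Proof.* Choose $d$ such that $u$ is bounded and $F$ is empty on $[-d,d]$. It suffices to bound $\lambda=\sup(-q/\Phi)$ as $\eta\to0$.

Suppose that $\lambda\to\infty$ along a sequence. Let $y$ attain the supremum, let $a$ be active at $y$, and put $\Lambda=\lambda\Phi(y)=-q(y)$. Then $0\le\nu_\eta\Lambda=\rho_\eta\le C$ at $(y,a)$, so $|\sigma|\le C\Lambda^{-1/2}$. Inequality (4) with $\psi=-\lambda\Phi$ gives
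$$|\mu|\Lambda\le4\nu_\eta\Lambda\,\Phi^{1/2}+L|\sigma|\Lambda+C\le C\Lambda^{1/2}.$$
Any limit point $(y^*,a^*)$ therefore has $\sigma=\mu=0$ and, since $\rho_\eta\ge0$, also $f\ge rv$. Thus $a^*\in F(y^*)$, a contradiction. ∎

A function $\phi$ is *semiconvex* if $\phi+Cx^2$ is convex for some $C$, and *semiconcave* if $-\phi$ is semiconvex. Such functions have one-sided derivatives everywhere and second-order expansions almost everywhere, with $\phi''$ locally integrable.

### 3.3 Proof of Theorem 1

Let $0\notin\mathcal S$, and choose $p_0$ with $H(0,p_0)<0$. If $0\in\mathcal R$, each $a\in N(0)$ satisfies $\mu(0,a)(v'(0)-p_0)>0$. This proves the claim about signs.

By Lemmas 4 and 5, $u$ is locally bounded and $q$ is locally bounded below. Hence $v$ is semiconvex near $0$, and (1) holds there almost everywhere. If some action is noisy at $0$, then $q$ is also bounded above, and $v'$ is Lipschitz near $0$.

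Suppose next that all actions are noiseless at $0$. For almost every $y$ near $0$,
$$\Big|\max_a\{\mu(y,a)v'(y)+f(y,a)\}-rv(y)\Big|\le\tfrac12L^2y^2|v''(y)|.$$
Averaging over $(0,h)$ and $(-h,0)$ and letting $h\to0$, we get
$$H(0,v'_-(0))=H(0,v'_+(0))=0.\tag{7}$$

*Kinks are isolated.* There are $p_1<p_2$ such that $H(y,\cdot)<0$ on $[p_1,p_2]$ for all $y$ near $0$. If such a $y$ is in $\mathcal D$, then all actions are noiseless at $y$, and (7) holds at $y$. Two distinct zeros of the convex function $H(y,\cdot)$ must lie on opposite sides of $[p_1,p_2]$, so $v'_+(y)-v'_-(y)\ge p_2-p_1$. A semiconvex function has finitely many such jumps in a compact neighborhood. This proves Part ii).

*An upper bound on $q$.* Suppose, still with all actions noiseless, that $v$ is differentiable at $0$. Since $q\ge-C$,
$$\frac{w(y)-w(y-h)}h-Ch\le u(y)\le\frac{w(y+h)-w(y)}h+Ch.$$
It follows that
$$u(y)\to v'(0)\quad\text{as }(y,\eta)\to(0,0).\tag{8}$$
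By (7), the compact set $N(0)$ is nonempty. After a reflection, $\mu(0,\cdot)\ge2c>0$ on it. Let $C_1$ be a local bound for $(L+r)|u|+L$, and put
$$Q=(C_1+1)/c,\qquad C_0=2L^2+1,\qquad k=1/(C_0h^2).$$

Consider $|y|\le2h$ and $\eta\le h^2$ with $Q<q(y)<Q+kh$. Any active action satisfies $|\rho_\eta|=\nu_\eta q\le C_0Qh^2+h$. By (8) and compactness, these actions approach $N(0)$ uniformly as $h\to0$. For small $h$ they therefore satisfy $\mu-L|\sigma|\ge c$. At almost every such $y$, (4) gives $\nu_\eta q'\le-cQ+C_1=-1$, and so $q'\le-k$.

If $q(x)>Q$ for some $|x|\le h$, Lemma 3 applied to $q-Q$ yields $u(x)-u(x-h)\ge1/(2C_0)$. This contradicts (8) when $h$ is small.

We have now shown that, around any point of $\mathcal R$,
$$q\text{ is locally bounded, and hence }u\to v'\text{ uniformly.}\tag{9}$$
Part iii) follows.

Finally, let $0\in\mathcal R$ with $N(0)$ empty. By (9), a sequence of active actions with $(y,\eta)\to(0,0)$ and $\nu\to0$ would have a limit point in $N(0)$. So active actions locally satisfy $\nu\ge c$, and (4) bounds $|q'|$. The Arzelà–Ascoli theorem gives Part iv). ∎

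## 4 Super Contact and Points of No Return

With Lipschitz primitives, nothing more can be said about $v''$ where noiseless actions are optimal (Proposition 1 below). One continuous derivative of the drift and payoff changes this. The volatility is still only required to be Lipschitz.

**ASSUMPTION 4** *The derivatives $\mu_x$ and $f_x$ exist and are continuous on $\mathcal X^\circ\times\mathcal K$.*

Let $x\in\mathcal R$ with $N(x)$ nonempty. We call *downstream* the side of $x$ toward which the drifts of $N(x)$ point, and *upstream* the other side. Define
$$\theta(x,a)=\frac{(r-\mu_x(x,a))v'(x)-f_x(x,a)}{\mu(x,a)},\qquad a\in N(x),$$
and let $\underline\theta(x)$ and $\bar\theta(x)$ be its minimum and maximum over $N(x)$. Also let
$$\bar q(x)=\inf_{a\notin Z(x)}\frac{rv(x)-f(x,a)-\mu(x,a)v'(x)}{\nu(x,a)},$$
with $\bar q(x)=+\infty$ if all actions are noiseless. The number $\theta(x,a)$ is the curvature obtained by differentiating the deterministic Bellman equation for action $a$. The number $\bar q(x)$ is the largest curvature that the noisy actions allow.

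**THEOREM 2** *Under Assumptions 1–4:*

*i) At every $x\in\mathcal R$, $v'$ has one-sided derivatives $v''_-(x)$ and $v''_+(x)$, and (1) holds with either of them. Both $v''_-(y)$ and $v''_+(y)$ tend to $v''_+(x)$ as $y\downarrow x$, and to $v''_-(x)$ as $y\uparrow x$. The set $\mathcal J=\{x\in\mathcal R:v''_-(x)\ne v''_+(x)\}$ is at most countable, and $v$ is $C^2$ on every open subset of $\mathcal R\setminus\mathcal J$.*

*ii) If $x\in\mathcal R$ and $N(x)$ is nonempty, then $\underline\theta(x)\le\bar\theta(x)\le\bar q(x)$. The downstream second derivative equals $\underline\theta(x)$. The upstream one equals $\bar\theta(x)$ or $\bar q(x)$.*

*iii) Let $x\in\mathcal J$. Then $N(x)$ is nonempty. As $y\to x$ from downstream, the maximizers of (1) at $y$ satisfy $\sigma^2(y,a)=o(|y-x|)$ uniformly, and their drifts point away from $x$ and stay bounded away from zero. Under any optimal control, almost surely, the state never visits $x$ after having been strictly downstream of $x$.*

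Thus $v''$ can jump only downward in the direction of motion, and only at a point that cannot be reached from downstream.

States with $N(x)$ empty are covered by Theorem 1. We therefore take $0\in\mathcal R$ with $N(0)$ nonempty, and assume that downstream is to the right. We drop the argument $0$ from $\theta,\underline\theta,\bar\theta,\bar q$. Let
$$\rho(y,a)=\mu(y,a)v'(y)+f(y,a)-rv(y),\qquad s(y)=\frac{v'(y)-v'(0)}y.$$
The function $s$ is bounded near $0$. By Assumption 4, uniformly in $a$,
$$\rho(y,a)-\rho(0,a)=y\big[\mu(0,a)s(y)+(\mu_x(0,a)-r)v'(0)+f_x(0,a)\big]+o(|y|).\tag{10}$$

Equation (1) holds almost everywhere with $v''$ bounded, so $\rho\le C\nu$ everywhere near $0$. For $a\in N(0)$ this gives $\rho(y,a)\le Cy^2$, and (10) becomes $y(s(y)-\theta(a))\le o(|y|)$. For noisy $a$, we have $v''\le-\rho/\nu$ almost everywhere near $0$. Therefore
$$\limsup_{y\downarrow0}s(y)\le\underline\theta,\qquad\liminf_{y\uparrow0}s(y)\ge\bar\theta,\qquad\operatorname*{ess\,limsup}_{y\to0}v''(y)\le\bar q.\tag{11}$$
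Since $s$ is an average of $v''$, we obtain $\bar\theta\le\bar q$. The definition of $\bar q$ and the bound $\rho\le C\nu$ also give
$$\nu(0,a)\ell+\rho(0,a)\le0\quad\text{for all }a\in\mathcal K\text{ and }\ell<\bar q.\tag{12}$$

When working on the right of $0$, put $\theta^*=\underline\theta$. On the left, put $\theta^*=\bar\theta$.

**LEMMA 6** *Let $y_n\to0$ from one side, $q_n\to q_\infty<\bar q$ and $a_n\to a$. Suppose that $\nu(y_n,a_n)q_n+\rho(y_n,a_n)=O(y_n^2)$. Then $a\in N(0)$, $\theta(a)=\theta^*$, and $\nu(y_n,a_n)=o(|y_n|)$.*

*Proof.* Fix $\ell\in(q_\infty,\bar q)$. In the limit, $\nu(0,a)q_\infty+\rho(0,a)=0$. Together with (12), this forces $\nu(0,a)=\rho(0,a)=0$, so $a\in N(0)$.

Because $\sigma$ is Lipschitz in the state and $\sigma(0,a_n)\to0$, we have $\nu(y_n,a_n)-\nu(0,a_n)=o(|y_n|)$. Applying (12) to $a_n$ and then using (10),
$$(\ell-q_n)\nu(y_n,a_n)\le\rho(y_n,a_n)-\rho(0,a_n)+o(|y_n|)=y_n\,\mu(0,a)\big(s(y_n)-\theta(a)\big)+o(|y_n|).$$
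Divide by $|y_n|$. By (11), the upper limit of the right side is at most $-\mu(0,a)|\theta(a)-\theta^*|$. The left side is eventually nonnegative, and both remaining claims follow. ∎

We now return to the approximations. Define
$$e(\eta)=\big(\eta+\sup|w-v|+\sup|u-v'|\big)^{1/2},$$
with suprema taken over a fixed neighborhood of $0$. By (9), $e(\eta)\to0$.

**LEMMA 7** *Fix a side of $0$ and numbers $\ell<\bar q$, $\delta>0$ and $\Gamma>0$. There is $d>0$ such that*
$$\operatorname{sgn}(q(y)-\theta^*)\,q'(y)\le-\Gamma/|y|$$
*for every $\eta$ and almost every $y$ on that side satisfying $e(\eta)\le|y|\le d$, $q(y)\le\ell$ and $|q(y)-\theta^*|\ge\delta$.*

*Proof.* Otherwise the inequality fails along a sequence $(y_n,\eta_n)$ with $y_n\to0$ and $q$ differentiable at $y_n$. Take active actions $a_n$. Along a subsequence, $a_n\to a$ and $q(y_n)\to q_\infty\le\ell$, with $q_\infty\ne\theta^*$.

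Since $e(\eta_n)\le|y_n|$, Lemma 6 applies, and $0<\nu_{\eta_n}(y_n,a_n)=o(|y_n|)$. By (5),
$$\nu_{\eta_n}(y_n,a_n)\,q'(y_n)\to-\mu(0,a)(q_\infty-\theta^*).$$
Hence $|y_n|\operatorname{sgn}(q(y_n)-\theta^*)q'(y_n)\to-\infty$, a contradiction. ∎

*Proof of Theorem 2.* We first compute the essential one-sided limits of $v''$ at $0$. In Steps 1–3, $x\neq0$ is small, $h=|x|/2$, and $e(\eta)\le h$. Points $y\in[x-h,x]$ then lie on the same side as $x$ and satisfy $h\le|y|\le3h$. Bounds on $q(x)$ obtained under these conditions pass to $v''$ almost everywhere, because $u\to v'$ uniformly.

*Step 1: a lower bound on both sides.* Fix $\delta>0$. Use Lemma 7 with $\ell=\theta^*-\delta$, and with $\Gamma/3$ larger than a local bound for $|q-\theta^*|$. If $\phi=\theta^*-\delta-q$ were positive at $x$, Lemma 3 with $k=\Gamma/(3h)$ would give $\phi(x-h)\ge\Gamma/3$, which is impossible.

So the essential lower limit of $v''$ on the given side is at least $\theta^*$. If $\theta^*=\bar q$, then (11) shows that the essential limit is $\theta^*$. We assume next that $\theta^*<\bar q$.

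*Step 2: the right side.* Step 1 and (11) give $s(y)\to\underline\theta$ as $y\downarrow0$. Hence
$$u(x)-u(x-h)=\underline\theta h+o(h).$$
Take $\delta>0$ with $\ell=\underline\theta+2\delta<\bar q$, and take $\Gamma=3\delta$. If $q(x)>\underline\theta+\delta$, then Lemmas 7 and 3, with $k=\delta/h$, give $q\ge\underline\theta+\delta$ on $[x-h,x]$. For small $x$ this contradicts the last display. The essential right limit of $v''$ is therefore $\underline\theta$.

*Step 3: the left side.* If the essential lower limit of $v''$ from the left equals $\bar q$, then so does the limit, by (11). Otherwise choose $\bar\theta<\ell<\ell'<\bar q$ with that lower limit below $\ell$.

By Lemma 7 there is $d>0$ such that $q'<0$ almost everywhere on $\{\ell\le q\le\ell'\}\cap[-d,-e(\eta)]$. So $q$ cannot cross the level $\ell$ upward in $[-d,-e(\eta)]$. Choose an interval $[y_1,y_2]\subset(-d,0)$ on which the average of $v''$ is below $\ell$. For small $\eta$, $q<\ell$ somewhere in that interval, and hence $q\le\ell$ on $[y_2,-e(\eta)]$.

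Lemma 7 now applies wherever $q\ge\bar\theta+\delta$ in that range, sufficiently close to $0$. The argument of Step 1, with $\phi=q-\bar\theta-\delta$, gives $q(x)\le\bar\theta+\delta$. The essential left limit is therefore $\bar\theta$.

*Step 4: Parts i) and ii).* The function $v'$ is the integral of $v''$, which has essential one-sided limits at every point of $\mathcal R$. These limits are thus the one-sided derivatives of $v'$, and they have the continuity stated in Part i). Equation (1) extends to every point by taking one-sided limits. For each $n$, the set where $|v''_+-v''_-|>1/n$ has no accumulation point in $\mathcal R$, so $\mathcal J$ is at most countable.

*Step 5: Part iii).* If $0\in\mathcal J$, then $\underline\theta<v''_-(0)\le\bar q$. Apply Lemma 6 to any $y_n\downarrow0$, with $q_n=v''_\pm(y_n)\to\underline\theta$ and any convergent sequence of maximizers. This proves the claims about variance and drift. In particular, there is $d>0$ with $[0,d]\subset\mathcal R$ such that
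$$\nu(y,a)\le y\,\mu(y,a)\quad\text{for every maximizer }a\text{ at }y\in(0,d].\tag{13}$$

Let $A$ be optimal from $y\in(0,d)$, and let $\tau$ be the exit time from $(0,d)$. Both inequalities in (16) of Appendix A are then equalities. Itô's formula,⁴ with $v''=v''_+$, gives
$$E\int_0^\tau e^{-rt}\mathcal L^{A_t}v(X_t)\,dt=0.$$
The integrand is nonpositive, so $A_t$ is a maximizer for almost every $t<\tau$. By (13), $\log(d/X_t)$ has nonpositive drift before $\tau$. The probability of reaching $\varepsilon\in(0,y)$ before $d$ is thus at most $\log(d/y)/\log(d/\varepsilon)$. Letting $\varepsilon\to0$, the state almost surely does not reach $0$ before $d$.

Now take an optimal control from any initial state. For rational $t\ge0$ and rational $y\in(0,d)$, consider the first visit to $y$ after time $t$. The continuation from that visit is almost surely optimal for $y$, since otherwise switching to a nearly optimal control for $y$ would raise the payoff. So it does not reach $0$ before $d$. A path that reaches $0$ from the right violates this for one of countably many pairs $(t,y)$, and such paths form a null set. ∎

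> ⁴ Itô's formula holds for functions with an absolutely continuous derivative, with any Borel version of the second derivative. This follows from the Itô–Tanaka and occupation time formulas (Revuz and Yor, 1999, Chapter VI).

Parts ii) and iii) give two criteria for classical smoothness that allow noiseless actions to be optimal.

**COROLLARY 1** *Under Assumptions 1–4, $v$ is $C^2$ on an open interval $I\subset\mathcal R$ if each $x\in I$ with $N(x)$ nonempty satisfies one of the following conditions:*

*a) There are $c>0$, states $y_n\to x$ strictly downstream, and maximizers $a_n$ at $y_n$ with $\sigma^2(y_n,a_n)\ge c|y_n-x|$.*

*b) Every action is noiseless at $x$, and $N(x)$ has one element.*

Condition b) covers growth models in which volatility depends only on the state and $a\mapsto\mu(x,a)v'(x)+f(x,a)$ has a unique maximizer. In such models $v$ is $C^2$ on all of $\mathcal R$, whatever the zero set of the volatility.

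### 4.1 Example: A Point of No Return

Let $\mathcal X=[-1,1]$, $r=1$, $g(-1)=0$ and $g(1)=-1/2$. Action 1 has $(\sigma,\mu,f)=(\sqrt2,0,0)$, and action 2 has $(\sigma,\mu,f)=(0,1,x-x^2/2)$.

Let $V(x)=-\frac12\max\{x,0\}^2$. On $x<0$ we have $\mathcal L^1V=0>\mathcal L^2V$, and on $x>0$ we have $\mathcal L^2V=0>\mathcal L^1V$. By Itô's formula, $v=V$, and it is optimal to use action 1 until the state reaches $[0,1]$ and action 2 afterward. The primitives are polynomials, but $v''$ falls from $0$ to $-1$ at the threshold.

### 4.2 Example: Experimentation in a Changing World

Consider a bandit with finitely many arms and a hidden binary state that switches over time, in the spirit of Keller and Rady (1999). The belief follows
$$dX_t=\alpha(\pi-X_t)\,dt+\xi(A_t)X_t(1-X_t)\,dB_t,$$
where $\alpha>0$ and $\pi\in(0,1)$. Payoffs are affine in the belief. At least one arm is informative, and others may have $\xi=0$.

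Here $\mathcal S\subset\{\pi\}$ and $\mathcal D$ is empty. Downstream is always the side facing $\pi$. Suppose that informative arms are optimal at beliefs arbitrarily close to a cutoff $x\ne\pi$, on the side facing $\pi$. Their volatility is bounded away from zero near $x$, so Theorem 2 gives $x\notin\mathcal J$.

Super contact therefore holds at every such cutoff, where mean reversion brings the agent back to experimentation. This is true for every discount rate and every configuration of payoffs.

## 5 Smooth Pasting at Rest Points

We now allow $x$ to be a rest point, provided that some action is noisy there. The last part of the next theorem needs smoother primitives.

**ASSUMPTION 5** *The derivatives $\mu_x,\sigma_x,f_x$ exist, are continuous in $a$, and are locally Lipschitz in $x$, uniformly in $a$.*

**THEOREM 3** *Let Assumptions 1–3 hold, and suppose that some action is noisy at $x\in\mathcal X^\circ$.*

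*i) $v$ is semiconcave near $x$. If $F(x)$ is empty, then $v$ has a Lipschitz derivative near $x$.*

*ii) Under Assumption 4, $v$ is differentiable at $x$ if $\mu_x(x,a)<r$ for at least one $a\in F(x)$.*

*iii) Under Assumption 5, let $\beta\in(1,2]$ satisfy*
$$\beta\mu_x(x,a)+\tfrac12\beta(\beta-1)\sigma_x(x,a)^2<r\quad\text{for all }a\in F(x).\tag{14}$$
*Then $v$ is $C^1$ near $x$, and $v'$ is Hölder continuous there with exponent $\beta-1$.*

For $\beta=2$, (14) reads $2\mu_x+\sigma_x^2<r$. This is the type of large-discount condition that the classical estimates impose on all states and actions. Here it is needed only on $F(x)$.

*Proof.* Part i) follows from Lemmas 4 and 5.

For Part ii), take $x=0$ and $a\in F(0)$ with $\mu_x(0,a)<r$. By (1), for almost every $y$ near $0$,
$$\mu(y,a)v'(y)+f(y,a)-rv(y)\le\tfrac12L^2y^2|v''(y)|.$$
The left side equals $y[(\mu_x-r)v'_\pm(0)+f_x]+o(|y|)$, with the sign of $y$ selecting the derivative and the coefficients evaluated at $(0,a)$. Integrate over $(0,h)$ and $(-h,0)$, and divide by $h^2$. Since $v''$ is integrable, the right side vanishes in the limit, and
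$$(\mu_x-r)v'_+(0)+f_x\le0\le(\mu_x-r)v'_-(0)+f_x.\tag{15}$$
Thus $v'_-(0)\le v'_+(0)$. Semiconcavity gives the reverse inequality.

Part iii) is proved in Appendix B. ∎

The following consequence involves only the primitives.

**COROLLARY 2** *Under Assumptions 1–3, suppose that at each interior state some action is noisy. If drift and volatility never vanish together in the interior, then $v'$ exists and is locally Lipschitz on $\mathcal X^\circ$. If instead Assumption 4 holds and $\mu_x<r$ wherever $\mu=\sigma=0$, then $v$ is $C^1$ on $\mathcal X^\circ$.*

The second claim uses the fact that a differentiable semiconcave function is $C^1$.

## 6 Sharpness

Each problem in the next proposition has $\mathcal X=[-1,1]$, satisfies Assumptions 1–3, and has an action that is noisy at every state. The discount rate $r>0$ is arbitrary.

**PROPOSITION 1**

*i) Every function with a Lipschitz derivative is the value function of a problem with $\mathcal R=\mathcal X^\circ$.*

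*ii) Every countable subset of $\mathcal X^\circ$ is the set $\mathcal J$ of a problem satisfying Assumption 5, with $\mathcal R=\mathcal X^\circ$.*

*iii) Every concave Lipschitz function is the value function of a problem whose primitives are affine in $x$ and in which $\mu_x=r$ on each $F(x)$.*

*iv) Let $\beta\in(1,2]$ and $\beta\mu_0+\frac12\beta(\beta-1)\sigma_0^2=r$. There is a problem with polynomial primitives in which $F(0)$ consists of one action, with $\mu_x=\mu_0$ and $\sigma_x=\sigma_0$, and in which $v(x)=-|x|^\beta$ if $\beta<2$ and $v(x)=x^2\log|x|$ if $\beta=2$.*

Thus Lipschitz continuity of $v'$ in Theorem 1 and countability in Theorem 2 cannot be improved. In Theorem 3, neither threshold can be raised, and the inequality must be strict in Part ii) and in the case $\beta=2$ of Part iii).

*Proof.* Let $V$ be the target function, and set $g=V$ at the endpoints. Include one action with $\sigma=1$, $\mu=0$ and $f=-C$, where $C$ is large. In cases i), ii) and iv), $V'$ is absolutely continuous and $V''$ is bounded above, so this action has $\mathcal L^aV\le0$. By Itô's formula, it then suffices to add actions with $\mathcal L^aV\le0$ and to exhibit a control that attains equality.

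For i), add the action $\sigma=0$, $\mu=1$, $f=rV-V'$, and play it throughout.

For ii), enumerate the set as $\{z_n\}$ and let $V'(x)=-\sum_n2^{-n}|x-z_n|$ on $\mathbb R$. Add the compact set of pairs $(y,p)$ with $|y|\le1$ and $p$ a supergradient of $V'$ at $y$. Give them
$$\sigma=0,\qquad\mu=1,\qquad f=rV(x)-V'(y)-p(x-y).$$
Concavity of $V'$ gives $\mathcal L^{(y,p)}V(x)\le0$, with equality when $y=x$. The control $A_t=(x+t,V''_+(x+t))$ attains equality. In both i) and ii), all noiseless drifts equal $1$, so there are no rest points.

For iv), add the action $\mu=\mu_0x$, $\sigma=\sigma_0x$. Take $f=0$ if $\beta<2$, and $f=-(\mu_0+\frac32\sigma_0^2)x^2$ if $\beta=2$. Direct computation gives $\mathcal L^aV=0$.

For iii), add actions $a\in[-1,1]$ with $\sigma=0$, $\mu=r(x-a)$ and $f=rV(a)$. Playing $a=x$ forever from $x$ earns $V(x)$. If $\phi\ge V$ is a supporting line at $x$, then $\mathcal L^a\phi=r(V(a)-\phi(a))\le0$. The noisy action also has $\mathcal L^a\phi\le0$ for $C$ large, uniformly in $x$. Hence $v(x)\le\phi(x)=V(x)$. ∎

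## 7 Conclusion

In one dimension, removing the lower bound on volatility allows three kinds of interior singularity when drift and payoff are $C^1$. There are rest points, isolated convex kinks at which no noise is available, and points of no return at which the second derivative drops. At every other interior state the value function is twice differentiable and solves the HJB equation. A modeler who knows the direction of motion around a threshold can often use this to decide whether super contact applies.

At a rest point where every action is noiseless, we prove only continuity. We have also left aside boundary regularity, noncompact action sets, and the existence of optimal controls. The arguments depend on the order of the real line and do not apply to multidimensional states.

## A Proof of Lemma 1

Linear growth follows from the moment estimate $E|X_t|\le(|x|+1+Ct)e^{K_2t}$ in the proof of Lemma 1 of Strulovici and Szydlowski (2012), where we may take $K_2\ge0$. That proof does not use the lower bound on volatility.

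*Step 1: comparison with smooth functions.* Let $x\in[x_1,x_2]\subset\mathcal X^\circ$, and let $\tau$ be the exit time from $(x_1,x_2)$. Every control satisfies
$$v(x,A)\le E\Big[\int_0^\tau e^{-rt}f(X_t,A_t)\,dt+e^{-r\tau}v(X_\tau)\Big]\le v(x),\tag{16}$$
where the terminal term is zero if $\tau=\infty$. The first inequality holds because, conditionally on the past at a stopping time, the continuation payoff is almost surely the payoff of a control started from the current state (Claisse, Talay and Tan, 2016). For the second, switch at $\tau$ to a nearly optimal control for $x_1$ or $x_2$. No measurable selection is needed, since $X_\tau$ takes only two values.

For $\phi\in C^2[x_1,x_2]$, (16) and Itô's formula give:

(P1) If $\mathcal L^a\phi\le0$ for all $a$, and $\phi\ge v$ at both endpoints, then $\phi\ge v$ on $[x_1,x_2]$.

(P2) If $\mathcal L^a\phi\ge0$ for one fixed $a$, and $\phi\le v$ at both endpoints, then $\phi\le v$ on $[x_1,x_2]$.

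*Step 2: viscosity inequalities.* Let $v^*$ and $v_*$ be the upper and lower semicontinuous envelopes of $v$. Suppose that $\phi$ is $C^2$, that $v^*-\phi$ has a local maximum equal to $0$ at $x$, and that $\max_a\mathcal L^a\phi(x)<0$. For small $d$, (P1) applies to $\phi(y)+(y-x)^4-d^4$ on $[x-d,x+d]$. This gives $v^*(x)\le\phi(x)-d^4$, a contradiction.

So $v^*$ is a viscosity subsolution of (1). In the same way, (P2) shows that $v_*$ is a supersolution. Testing with quadratics gives (1) at every point where $v$ has a second-order expansion.

*Step 3: continuity points are dense.* If $\mu=\sigma=0$ for all actions throughout an open interval, then $v=\max_af/r$ is continuous there. Any other open interval contains, possibly after a reflection, a subinterval $[x_0-d,x_0+d]$ on which $k\nu(\cdot,a)+\mu(\cdot,a)\ge c>0$ for some action $a$ and some $k>0$.

For $y\in[x_0,x_0+d]$, consider
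$$\phi(x)=v(y)-C\big(1-e^{-k(y-x)}\big)\quad\text{on }[x_0-d,y].$$
Since $v$ is locally bounded, (P2) applies for a large $C$ independent of $y$. Hence $v(x)\ge v(y)-Ck(y-x)$ whenever $x_0\le x\le y\le x_0+d$. The function $v(x)-Ckx$ is therefore monotone on $[x_0,x_0+d]$, and has continuity points.

*Step 4: convergence.* Let $x_1<x_2$ be continuity points of $v$. Put $I=[x_1,x_2]$, and let $I'\subset\mathcal X^\circ$ be a compact interval containing $I$ in its interior. The maximum principle bounds $w_\eta$ uniformly in $\eta$. Define
$$M(\delta,\eta)=\max_{x\in I',\,y\in I}\Big\{v^*(x)-w_\eta(y)-\frac{(x-y)^2}{2\delta}\Big\},\qquad M(\delta)=\limsup_{\eta\to0}M(\delta,\eta).$$
The function $M(\delta)$ is bounded and monotone, so it has a limit $M_0$ as $\delta\to0$. Suppose that $M_0>0$. Choose $\delta_n\to0$ and $\eta_n\le\delta_n^2$ such that
$$M(\delta_n,\eta_n)\ge M(\delta_n)-1/n,\qquad M(2\delta_n,\eta_n)\le M(2\delta_n)+1/n.$$
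A maximizer $(x,y)$ for $(\delta_n,\eta_n)$ satisfies
$$\frac{(x-y)^2}{4\delta_n}\le M(2\delta_n,\eta_n)-M(\delta_n,\eta_n)\to0,$$
while $v^*(x)-w_{\eta_n}(y)\ge M_0/2$ for large $n$. So $x$ is eventually interior to $I'$. Also $y$ is eventually interior to $I$, because $v$ is continuous and equal to $w_{\eta_n}$ at the endpoints of $I$.

We apply Theorem 3.2 of Crandall, Ishii and Lions (1992). It provides numbers $q_1,q_2$ such that the subsolution inequality for $v^*$ holds at $x$ with curvature $q_1$, and the supersolution inequality for (2) holds at $y$ with curvature $q_2$. Both have slope $(x-y)/\delta_n$, and
$$q_1\xi^2-q_2\zeta^2\le3(\xi-\zeta)^2/\delta_n\quad\text{for all }\xi,\zeta.$$
Take $\xi=|\sigma(x,a)|$ and $\zeta=(\sigma(y,a)^2+2\eta_n)^{1/2}$, and subtract the two inequalities:
$$\frac{rM_0}2\le\frac{3}{2\delta_n}\big(L|x-y|+\sqrt{2\eta_n}\big)^2+\frac{L(x-y)^2}{\delta_n}+L|x-y|.$$
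The right side tends to $0$, a contradiction. Thus $\limsup_{\eta\to0}\sup_I(v^*-w_\eta)\le0$.

The symmetric argument gives $\limsup_{\eta\to0}\sup_I(w_\eta-v_*)\le0$. Hence $v^*=v_*$ on $I$, and $w_\eta\to v$ uniformly there. By Step 3, $v$ is continuous on all of $\mathcal X^\circ$, so the convergence holds for every choice of $x_1$ and $x_2$. ∎

## B Proof of Theorem 3, Part iii)

Translate the state to $0$. Choose $d\le1/3$ such that, for small $\eta$, $u$ is bounded and $q$ is bounded above on $[-2d,2d]$. Since $F$ has a closed graph, we may also assume that (14) holds at every state in $[-d,d]$. Let
$$T(x,z)=w(z)+u(z)(x-z)-w(x).$$
We show that, for small $\eta$,
$$T(x,z)\le C\,\Phi(z)|x-z|^\beta\qquad(|z|<d,\ |x|\le2d).\tag{17}$$
This suffices. Indeed, $T(x,z)+T(z,x)=(u(z)-u(x))(x-z)$, so (17) and the upper bound on $q$ give a uniform Hölder bound for $u$ on $[-d/2,d/2]$.

*Step 1: a maximum point.* Suppose that (17) fails. Then there are sequences $\eta\to0$ and $b\to\beta$, with $1<b<\beta$, along which
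$$\lambda=\sup_{x\ne z}\frac{T(x,z)}{\Phi(z)|x-z|^b}\to\infty.$$
For fixed $\eta$ we have $T=O(|x-z|^2)$. Since $b<2$ and $\Phi$ is infinite at $\pm d$, the supremum is attained at some $(x,z)$. By reflection, assume that $h=x-z>0$. Put
$$\Lambda=\lambda\Phi(z),\qquad P=\Lambda h^{b-2}\ge\Lambda,\qquad\gamma=\Phi'(z)/\Phi(z).$$
Then $Ph^2=T\le Ch$, so $h\le C/\Lambda$. In particular $x$ is interior, and by (6) both $h\Phi(z)$ and $\gamma h$ tend to $0$.

Let $\Psi(x',z')=\lambda\Phi(z')(x'-z')^b$. The first-order conditions for the maximum of $T-\Psi$ are
$$u(z)-u(x)=bPh,\qquad q(z)=-P(b-\gamma h).\tag{18}$$

*Step 2: second-order conditions.* Let $a$ be active at $z$. All coefficients below are evaluated at this action. The $C^1$ function $\tilde q=-\rho_\eta/\nu_\eta$ satisfies $\tilde q\ge q$, with equality at $z$. Differentiating its definition gives
$$\nu_\eta\tilde q'+(\mu+\sigma\sigma_x)q+(\mu_x-r)u+f_x=0\quad\text{at }z.\tag{19}$$
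Define the $C^2$ function
$$\tilde T(x',z')=T(x',z)+\int_z^{z'}\tilde q(y)(x'-y)\,dy.$$
With $q$ in place of $\tilde q$, this formula gives $T$. So $\tilde T$ has the same value and gradient as $T$ at $(x,z)$, and $\tilde T\le T\le\Psi$ at nearby points with $z'\le z$.

The Hessian of $\tilde T-\Psi$ at $(x,z)$ is therefore nonpositive on a half-plane, and hence negative semidefinite. Its diagonal entries give
$$-q(x)\le b(b-1)P,\qquad \tilde q'(z)h\le P\Big[b(b-2)+(1-2b)\gamma h+h^2\frac{\Phi''(z)}{\Phi(z)}\Big].\tag{20}$$
Since $b<2$, the second inequality and (6) imply $\tilde q'(z)\le CP\Phi(z)^{1/2}$.

*Step 3: the action nearly freezes the state.* We claim that
$$\nu_\eta(z)\le C/P,\qquad|\sigma(z)|+|\mu(z)|\le C\Lambda^{-1/2}.\tag{21}$$
By (18), $\rho_\eta(z)=\nu_\eta(z)P(b-\gamma h)$. This quantity is nonnegative and bounded, which gives the bounds on $\nu_\eta$ and $\sigma$. Next, (19) gives
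$$(\mu+\sigma\sigma_x)(z)\,P(b-\gamma h)=\nu_\eta(z)\tilde q'(z)+O(1)\le C\Phi(z)^{1/2},$$
so $\mu(z)\le C\Lambda^{-1/2}$.

For the opposite bound, (3) and (20) give $\rho_\eta(x)\le bP\nu_\eta(x)$, while (18) gives $\rho_\eta(x)-\rho_\eta(z)=-\mu(z)bPh+O(h)$. Therefore
$$-\mu(z)bPh\le bP\big(\nu(x)-\nu(z)\big)+\nu_\eta(z)P\gamma h+Ch.$$
As $|\nu(x)-\nu(z)|\le C(|\sigma(z)|+h)h$, we get $-\mu(z)\le C\Lambda^{-1/2}$. This proves (21).

Along a subsequence, $(z,a)\to(z^*,a^*)$. By (21) and $\rho_\eta(z)\ge0$, we have $a^*\in F(z^*)$.

*Step 4: the contradiction.* Consider the constant-coefficient operator
$$\mathcal G=\tfrac12\big(\sigma(x)\partial_{x'}+\sigma(z)\partial_{z'}\big)^2+\eta(\partial_{x'}+\partial_{z'})^2+\mu(x)\partial_{x'}+\mu(z)\partial_{z'}.$$
By Step 2, $\mathcal G\tilde T\le\mathcal G\Psi$ at $(x,z)$. Write $\Delta\mu=\mu(x)-\mu(z)$, and similarly for $\sigma$ and $f$. Direct computation gives
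$$\mathcal G\tilde T=[\nu_\eta q+\mu u](z)-[\nu_\eta q+\mu u](x)+h[\nu_\eta\tilde q'+\mu q](z)+u(z)\Delta\mu+\sigma(z)q(z)\Delta\sigma.$$
Use (3) at $x$, equality in (3) at $z$, and (19). With the remaining functions evaluated at $z$,
$$\mathcal G\tilde T\ge rT+(\Delta f-f_xh)+u(\Delta\mu-\mu_xh)+\sigma q(\Delta\sigma-\sigma_xh).$$
By Assumption 5, the last three terms are $O\big(h^2(1+|\sigma(z)|P)\big)$. Since $T=Ph^2$, it follows that $\mathcal G\tilde T/T\ge r-o(1)$.

On the other hand, $\Psi=T$ at $(x,z)$, and
$$\frac{\mathcal G\Psi}{\Psi}=b\frac{\Delta\mu}h+\frac{b(b-1)}2\Big(\frac{\Delta\sigma}h\Big)^2+\gamma\Big(\mu(z)+b\sigma(z)\frac{\Delta\sigma}h\Big)+\nu_\eta(z)\frac{\Phi''(z)}{\Phi(z)}.$$
By (6) and (21), the last two terms are $O(\lambda^{-1/2})$. In the limit,
$$r\le\beta\mu_x(z^*,a^*)+\tfrac12\beta(\beta-1)\sigma_x(z^*,a^*)^2.$$
This contradicts (14) at $z^*$, and proves (17). ∎
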